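# Recovering Spatial Processes over Riemannian Manifolds from a Single Rate of Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentiable Gaussian process on a manifold determines its derivative along any vector field $V$. We ask how well the parent process can be recovered, up to a constant, from $n$ noisy values of that one derivative process, and which $V$ is best. For the Whittle–Matérn process of smoothness $\nu>1$ on any closed manifold of dimension $p\ge2$, we determine the best order of the Bayes risk over all smooth $V$. If $p\ge3$ and $2\nu>p-2$, it is $n^{-(2\nu+1)/(2\nu+p)}$, which is faster than the rate from $n$ noisy values of the process itself. Every transitive Anosov flow attains it, as does an open set of fields on every such manifold. On surfaces every smooth field loses a factor $\log n$, and this loss is sharp. The normalized gradient of a Morse function, which is singular, avoids the loss, whereas the unnormalized gradient loses a power of $n$.

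## 1. Introduction

Inference for spatial gradients usually starts from measurements of a process $Z$ and ends with statements about its derivatives (see, e.g., Banerjee et al., 2003). Li, Halder and Banerjee (2026) carry this program to compact Riemannian manifolds. They replace a fixed direction by a vector field $V$ and derive the joint law of $Z$ and the derivative process $D_VZ$. That law can also be conditioned the other way. If only $D_VZ$ is measured, how much is learned about $Z$?

The measurements give increments of $Z$ along orbits of $V$. Two different orbits can be compared only where they pass close to each other. The answer therefore depends on the long-time behavior of the flow. If $V$ has a nonconstant smooth first integral, the error does not even tend to zero.

Derivative observations have a long history in Gaussian process regression (see, e.g., Morris et al., 1993). Hall and Yatchew (2007) showed that data on partial derivatives can lower the effective dimension of Euclidean regression. This is the closest earlier phenomenon, and Dai and Chien (2017) give minimax versions for ANOVA models. Brogat-Motte et al. (2026) obtain fast rates for kernel methods with differential data, including full gradients. In these works the derivative data supplement function values. Seung and Katzfuss (2026) compress observed gradients to a few directions for computation.

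In dynamics, $Vf=y$ is the cohomological equation. For hyperbolic flows it has deterministic stability estimates (Livšic, 1972; Gouëzel and Lefeuvre, 2021). The quadratic form that governs our problem is a higher-order relative of the Laplacian in an adiabatic limit (see Kordyukov and Yakovlev, 2007). Weyl laws at fixed energy do not control the sum of reciprocal eigenvalues that we need. To our knowledge, the best rate obtainable from one derivative process on a closed manifold has not been studied.

We determine this rate for every closed manifold. Section 2 reduces the risk to an eigenvalue sum. Section 3 gives the optimal rates and fields that attain them. Section 4 treats the kinds of fields used by Li, Halder and Banerjee. Proofs are in the appendices.

## 2. Gaussian processes observed along a vector field

Let $(\mathcal M,g)$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $p\ge2$. Integrals and the $L^2$ norm $\|\cdot\|$ use the normalized volume. Fix $\alpha>0$ and $\nu>1$, and put
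$$s=\nu+p/2,\qquad \Lambda=(\alpha^2-\Delta_g)^{1/2},\qquad \|f\|_a=\|\Lambda^af\|.$$
If $(\lambda_l,f_l)$ are the orthonormal eigenpairs of $-\Delta_g$, the spectral Whittle–Matérn process is
$$Z=\sum_l\varphi_lf_l,\qquad \varphi_l\overset{\rm ind}{\sim}N\big(0,(\alpha^2+\lambda_l)^{-s}\big).$$
Its Cameron–Martin space is the Sobolev space $H^s\subset C^1$. Hence $D_VZ(x)=\sum_l\varphi_lVf_l(x)$ is defined in mean square, where $Vf=\langle\nabla f,V\rangle_g$.

For a fixed bounded vector field $V$, we observe
$$Y_i=D_VZ(X_i)+\epsilon_i,\qquad i=1,\dots,n.$$
The $X_i$ are uniform on $\mathcal M$, the $\epsilon_i$ are standard Gaussian, and all are independent of each other and of $Z$. Other choices of process and noise variance change only constants. The data say nothing about the spatial average, so we write $f^\circ=f-\int f$ and study the Bayes risk
$$\mathcal R_n(V)=\mathbb E\big\|Z^\circ-\mathbb E(Z^\circ\mid X,Y)\big\|^2 .$$
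Throughout, $n$ is large. Constants in $\lesssim$ and $\asymp$ may depend on $\mathcal M,\alpha,\nu$ and $V$.

Set $h=n^{-1/(2s)}$ and
$$\mathcal E_h(f)=\|Vf\|^2+h^{2s}\|f\|_s^2 .$$
Let $\mu_0<\mu_1\le\cdots$ be the eigenvalues of this form in $L^2$, with orthonormal eigenfunctions $e_k$. The first is $e_0=1$.

**Proposition 2.1.** *For every bounded measurable $V$,*
$$\mathcal R_n(V)\ge n^{-1}\sum_{k\ge1}\mu_k^{-1}.$$
*The two sides have the same order if $V$ is smooth, or if $V=\nabla u/|\nabla u|$ for a Morse function $u$.*

The lower bound is the argument of Opper and Vivarelli (1999). The large eigenvalues are determined locally. Define
$$I(h)=\int_{\mathbb R^p}\frac{d\xi}{1+\xi_1^2+h^{2s}|\xi|^{2s}},\qquad
r_n=\begin{cases}n^{-(2\nu+1)/(2\nu+p)},&2\nu>p-2,\\ n^{-1/2}\log n,&2\nu=p-2,\\ n^{-2\nu/(2\nu+p-2)},&2\nu<p-2.\end{cases}$$
Only the first case occurs when $p\le4$.

**Lemma 2.2.** *We have $I(h)\asymp nr_n\gtrsim h^{1-p}$. Moreover:*

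*(a) If $V$ is bounded, and is smooth and nonzero on some nonempty open set, then $\sum_k(1+\mu_k)^{-1}\gtrsim I(h)$.*

*(b) If $V$ is smooth with nondegenerate zeros, then $\sum_k(1+\mu_k)^{-1}\lesssim I(h)$.*

The dynamics therefore enters through the small eigenvalues. These correspond to functions that are nearly constant along orbits.

## 3. Optimal rates

**Theorem 3.1.** *Let $r_n^*=r_n$ if $p\ge3$, and $r_n^*=r_n\log n$ if $p=2$.*

*(a) Every smooth vector field satisfies $\mathcal R_n(V)\gtrsim r_n^*$.*

*(b) On every $\mathcal M$ there is a nonempty $C^1$-open set of smooth vector fields with $\mathcal R_n(V)\asymp r_n^*$.*

The lower bound argument of Proposition 2.1 and Weyl's law give two benchmarks. With $n$ noisy values of $Z$, the risk is at least
$$\sum_{l\ge1}\{n+(\alpha^2+\lambda_l)^s\}^{-1}\asymp n^{-2\nu/(2\nu+p)}.$$
So a well-chosen derivative process is more informative than its parent, by a power of $n$. With $n$ noisy full gradients and $p\ge3$, the risk is at least
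$$\sum_{l\ge1}\{n\lambda_l+(\alpha^2+\lambda_l)^s\}^{-1}\asymp n^{-2\nu/(2\nu+p-2)}.$$
When $2\nu<p-2$, one direction thus matches all $p$ directions in rate.

### 3.1. The obstruction on surfaces

**Proposition 3.2.** *If $p=2$ and $V$ is smooth, there are $c,C>0$ such that $\mu_k\le Chk$ for $1\le k\le c/h$.*

Nothing is assumed about the zeros or recurrence of $V$. The proof represents an anisotropic energy by a conformal structure, a device familiar from two-dimensional conductivity problems (see, e.g., Sylvester, 1990). It then applies Korevaar's eigenvalue bound, which is uniform over conformal structures. The logarithm in Theorem 3.1 is the resulting harmonic sum.

### 3.2. Fields that attain the rate

Write $\phi_t$ for the flow of $V$. A compact invariant set without zeros is *hyperbolic* if the tangent bundle over it has a continuous invariant splitting $\mathbb RV\oplus E^-\oplus E^+$. Here $E^-$ contracts uniformly exponentially in forward time, and $E^+$ in backward time. The set is *basic* if it is also locally maximal and topologically transitive, with dense periodic orbits.

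**Definition 3.3.** A smooth field $V$ *drains into* $\mathcal A$ if there is a compact smooth domain $U\subset\mathcal M$, possibly all of $\mathcal M$, such that:

1. $V$ has no zeros in $U$ and points strictly inward on $\partial U$, and $\mathcal A=\bigcap_{t\ge0}\phi_t(U)$ is a basic hyperbolic set.
2. The zeros of $V$ are nondegenerate, and $\operatorname{div}(wV)>0$ on $\overline{\mathcal M\setminus U}$ for some smooth $w>0$.

Either $E^+=0$ and $\mathcal A$ is an attracting closed orbit, or $E^+\ne0$ and we call $\mathcal A$ *chaotic*.

**Theorem 3.4.** *Suppose that $V$ drains into $\mathcal A$.*

*(a) If $\mathcal A$ is chaotic, then $\mathcal R_n(V)\asymp r_n$. In particular, this holds for every transitive Anosov flow.*

*(b) If $\mathcal A$ is a closed orbit, then $\mathcal R_n(V)\lesssim r_n+n^{-(2\nu+1)/(2\nu+p)}\log n$.*

In both cases a ball of radius $h$ is carried by the flow for a time of order $\log(1/h)$. Near a closed orbit it stays thin, and each unit of time adds a comparable amount of noise. Near a chaotic attractor it is stretched across more and more observations, and the noise contributions become summable.

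**Proposition 3.5.** *Every closed surface carries a field that drains into a closed orbit. Every closed manifold of dimension $p\ge3$ carries a field that drains into a chaotic attractor. Both properties are $C^1$-open.*

On surfaces the exponent also has a minimax meaning.

**Corollary 3.6.** *Let $p=2$, and replace $Z$ by an unknown $f$ with $\|f\|_s\le1$. For every smooth $V$, the minimax squared $L^2$ risk for $f^\circ$ is $\gtrsim n^{-1+1/(2s)}$. For the fields of Theorem 3.1(b), the posterior mean attains this order up to a factor $\log n$.*

## 4. Special cases

Li, Halder and Banerjee work with the rotational field on $\mathbb S^2$, the projection of an ambient direction onto a surface, and the across-fold and along-fold fields of a sulcal-depth function $u$. We consider these constructions on closed surfaces, where $r_n=n^{-(2\nu+1)/(2\nu+2)}$.

### 4.1. Rotational and along-fold fields

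If $Vf=0$ for a nonconstant $f\in H^s$, then $n\mu_1\le\|f^\circ\|_s^2/\|f^\circ\|^2$. By Proposition 2.1 the risk stays bounded away from zero. This applies to the rotational field, with $f$ the height, and to the along-fold field, with $f=u$.

### 4.2. Projected and across-fold fields

Let $u$ be a Morse function. At a local extremum $z$, let $\rho(z)\in(0,1]$ be the ratio of the smaller to the larger absolute eigenvalue of the Hessian.

**Proposition 4.1.** *Let $p=2$. Suppose an orbit of $\nabla u$ joins a local minimum $z_-$ to a local maximum $z_+$, and put $\rho=\min\{\rho(z_-),\rho(z_+)\}$. Then*
$$\mathcal R_n(\nabla u)\gtrsim n^{-(2\nu+1-\rho)/(2\nu+2)}/\log n .$$

Such an orbit always exists, so every Morse gradient on a surface loses a power of $n$. A projected ambient direction is the gradient of a height function, and $\rho(z)$ is then a ratio of principal curvatures.

The across-fold field $V_\perp=\nabla u/|\nabla u|$ has the same orbits as $\nabla u$, but a different rate.

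**Theorem 4.2.** *Let $p=2$ and let $u$ be any Morse function. For all $f\in H^s$,*
$$\max f-\min f\lesssim\|V_\perp f\|^{1-1/(2s)}\|f\|_s^{1/(2s)}.$$
*Consequently $\mathcal R_n(V_\perp)\asymp n^{-(2\nu+1)/(2\nu+2)}$.*

This field is smooth except at finitely many points. By Theorem 3.1 it beats every smooth field by at least a factor of order $\log n$.

## 5. Discussion

One derivative process can determine a spatial process more accurately than direct measurement, provided its orbits connect different locations cheaply. In dimension at least three, a smooth field can do this with no loss in rate. On a surface a smooth field must lose a logarithm.

We have not identified leading constants or characterized all optimal fields. In particular, we do not claim that chaos is necessary. Manifolds with boundary are also not covered. There a Neumann prior supplies a second directional derivative at the boundary, which may change the rates.

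## Appendix A. Proofs for Section 2

For a bounded linear functional $\ell$ and a positive quadratic form $B$ on $H^s$, put
$$N(\ell,B)=\sup_{f\ne0}\frac{\ell(f)^2}{B(f)}=\sup_f\{2\ell(f)-B(f)\}.$$
Expansion in eigenfunctions gives
$$N(\ell,\mathcal E_h)=\sum_{k\ge0}\ell(e_k)^2/\mu_k.\tag{A.1}$$

*Proof of Proposition 2.1.* By Gaussian conditioning, the posterior variance of $\ell(Z)$ is $N(\ell,B_X)$, where
$$B_X(f)=\sum_iVf(X_i)^2+\|f\|_s^2 .$$
The function $N$ is convex in $B$, and $\mathbb EB_X=n\mathcal E_h$. Apply Jensen's inequality with $\ell(f)=f^\circ(x)$, integrate in $x$, and use (A.1). This proves the lower bound.

For the converse we first bound a single observation. Choose $\beta\in(0,1)$ with $H^s\subset C^{1,\beta}$. For small $\delta$ and each $x$ where $V$ is defined, there is a ball of radius $c\delta^2$, within $O(\delta)$ of $x$, on which $V$ differs from $V(x)$ by $O(\delta)$.

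This is clear for smooth $V$. For $\nabla u/|\nabla u|$ it holds at distance at least $\delta$ from the critical points, because there $|\nabla V|\lesssim1/\delta$. Near a critical point, use the components $z$ of $\nabla u$ in an orthonormal frame as coordinates. Then $V$ has frame components $z/|z|$, and we may first move $x$ outward along its ray. Averaging over the ball gives
$$|Vf(x)|\lesssim\delta^{-p}\|Vf\|+\delta^\beta\|f\|_s.$$
With $\delta=n^{-1/(4p)}$ we obtain, for some $\gamma\in(0,1)$,
$$Vf(x)^2+n^{-1}\|f\|_s^2\lesssim n^{-\gamma}\,n\mathcal E_h(f).\tag{A.2}$$

Let $\mathcal F$ be the span of the eigenfunctions of $\Lambda$ with eigenvalue at most $n^L$. Its dimension is polynomial in $n$. Write $f=f'+f''$ with $f'\in\mathcal F$ and $f''\perp\mathcal F$. Since $s>1+p/2$, Sobolev embedding gives $n\|Vf''\|_\infty^2\le\|f\|_s^2$ for a large fixed $L$.

The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) states that independent $D\times D$ matrices with $0\preceq A_i\preceq\kappa I$ and $\sum\mathbb EA_i=I$ satisfy $\sum A_i\succeq I/2$, except with probability at most $De^{-1/(8\kappa)}$. By (A.2), it gives $B_X\ge n\mathcal E_h/2$ on $\mathcal F$, except with probability $O(n^{-2})$. Since $B_X(f')\le3B_X(f)$, on this event
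$$n\mathcal E_h(f)\le2n\mathcal E_h(f')+3\|f\|_s^2\le15B_X(f)\qquad\text{for all }f\in H^s.$$
Off the event, the posterior variance is at most the prior variance. That contribution is negligible because $\mu_1=O(1)$. ∎

*Proof of Lemma 2.2.* Write $\xi=(\xi_1,\eta/h)$ and $a=1+|\eta|^s$. The integral over $\xi_1$ has order $a^{-2}\min(a,a^{1/s}/h)$. Therefore
$$I(h)\asymp h^{1-p}\int_0^{h^{-1/(s-1)}}\frac{t^{p-2}}{1+t^s}\,dt.$$
This gives the three cases of $nr_n$ and the bound $I(h)\gtrsim h^{1-p}$.

Next,
$$\sum_k(1+\mu_k)^{-1}=\int K_h(x)\,dx,\qquad K_h(x)=\sup_f\frac{f(x)^2}{\|f\|^2+\mathcal E_h(f)}.$$
On $\mathbb R^p$ with $V=\partial_1$, the corresponding supremum has order $I(h)$ for $h\le1$, by Fourier transformation. Multiplication by a fixed cutoff and smooth changes of coordinates are bounded for the form in the denominator, uniformly in $h$. Flow-box coordinates thus give $K_h\asymp I(h)$, locally uniformly where $V$ is smooth and nonzero. This proves (a).

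For (b), center coordinates at a zero and let $r=|x|\ge h$ be small. The fields $V(r\,\cdot)/r$, together with their linear limit, form a compact family of smooth nonvanishing fields on a fixed annulus. On that annulus,
$$\|f(r\,\cdot)\|_{H^s}^2\lesssim r^{-p}\big(\|f\|^2+r^{2s}\|f\|_s^2\big).$$
The flow-box bound with parameter $h/r$ now gives
$$K_h(x)\lesssim r^{-p}I(h/r)\le r^{-1}I(h).$$
The last step follows by rescaling $\xi_2,\dots,\xi_p$ by $r$. The function $1/|x|$ is locally integrable since $p\ge2$. Finally, Sobolev embedding at scale $h$ gives $K_h\lesssim h^{-p}$ everywhere, so the ball $|x|\le h$ contributes $O(1)$. ∎

## Appendix B. Proofs for Section 3

Fix $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Put $S=\chi(h\Lambda)$.

**Lemma B.1 (Smoothing).** *Let $V$ be smooth.*

*(a) We have $\|f-Sf\|\le h\|f\|_1$ and $\mathcal E_h(Sf)\lesssim\|Vf\|^2+h^2\|f\|_1^2$.*

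*(b) For fixed $L$, let $G(y)=\sup_{B(y,Lh)}(|VSf|+h|\nabla VSf|)$. For every finite positive measure $\omega$,*
$$\Big(\int G\,d\omega\Big)^2\lesssim h^{-p}\,\omega(\mathcal M)\,\sup_y\omega(B(y,h))\;\mathcal E_h(f).$$

*Proof.* The map $b\mapsto b(\Lambda)$ takes bounded sets of symbols of order $m$ to bounded sets of pseudodifferential operators of order $m$ (Taylor, 1981, Chapter XII). The symbols $h^{-m}\chi(h\,\cdot)$ are bounded of order $m$ when $m\le0$. The same holds for $h^{-m}(1-\chi(h\,\cdot))$ when $m\ge0$. Commutation with $V$ preserves order, and $[V,S]=-[V,1-S]$. Hence
$$\|[V,S]f\|_j\lesssim h^{a-j}\|f\|_a\qquad(a,j\ge0).$$
The case $a=1$, $j=0$ and the spectral theorem give (a). The case $a=s$ gives $h^{2j}\|VSf\|_j^2\lesssim\mathcal E_h(f)$ for each $j\geq 0$.

Cover $\mathcal M$ by balls $B_i$ of radius $h$ with $h$-separated centers. Their fixed dilates have bounded overlap, so Sobolev embedding at scale $h$ yields
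$$\sum_i\sup_{B_i}G^2\lesssim h^{-p}\sum_{j=0}^{p+1}h^{2j}\|VSf\|_j^2\lesssim h^{-p}\mathcal E_h(f).$$
Part (b) follows by Cauchy–Schwarz. ∎

*Proof of Proposition 3.2.* Every smooth metric $\tilde g$ on a closed surface satisfies
$$\lambda_k(\tilde g)\operatorname{Area}(\tilde g)\le Ck,$$
with $C$ depending only on the topology. This is due to Korevaar (1993) for orientable surfaces. For the others see Kokarev (2020, Corollary 1.4).

Relative to $g$, the tensor $V\otimes V+h^2g^{-1}$ has determinant $D^2$, where $D=h(|V|^2+h^2)^{1/2}\lesssim h$. Define
$$\tilde g^{-1}=D^{-1}(V\otimes V+h^2g^{-1}).$$
The smooth metric $\tilde g$ has the same area element as $g$, and
$$\|Vf\|^2+h^2\|\nabla f\|^2=\int D\,|df|_{\tilde g}^2\lesssim h\int|df|_{\tilde g}^2 .$$
For $k\ge1$, on the span of the first $k+1$ eigenfunctions of $\tilde g$, we therefore have
$$\|Vf\|^2+h^2\|f\|_1^2\lesssim hk\|f\|^2.$$
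If $hk$ is small enough, Lemma B.1(a) gives $\|Sf\|\ge\|f\|/2$ and $\mathcal E_h(Sf)\lesssim hk\|Sf\|^2$ on this span. Its image under $S$ has dimension $k+1$, and the min–max principle concludes the proof. ∎

For the next two lemmas, let $V$ drain into $\mathcal A$. Put $U_1=\phi_{t_0}(U)$ and $U_0=\phi_{t_0+1}(U)$ for a large fixed $t_0$. These compact sets are forward invariant, and we can place them in any prescribed neighborhood of $\mathcal A$. Also $U_0\subset\operatorname{int}U_1$ and $U_1\subset\operatorname{int}U$.

Let $\psi_x$ be a radial mollifier: a smooth probability density supported in $B(x,h)$, with $\|\psi_x\|_{C^j}\lesssim h^{-p-j}$.

By Bowen and Ruelle (1975, Theorem 5.1), there is a probability measure $\pi$ on $\mathcal A$ such that, for almost every point of $U$, the forward time averages of each continuous $F$ converge to $\pi(F)$. For a closed orbit, $\pi$ is its invariant probability. The next lemma gives a rate without assuming mixing. It uses resolvent powers to average in time, as in Liverani (2004).

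**Lemma B.2 (Equidistribution).** *Let $\tau_j$ have density $t^je^{-t}/j!$ on $(0,\infty)$. There are $\theta<1$ and an integer $K$ such that, for smooth $F$ and smooth probability densities $\psi$ supported in $U_1$,*
$$\Big|\mathbb E\int\psi\,F\circ\phi_{\tau_j}-\pi(F)\Big|\lesssim\theta^j\|\psi\|_{C^K}\|F\|_{C^K}.$$

*Proof.* After multiplying by a fixed cutoff equal to one on $U_1$, we may assume $F\in C_c^\infty(\operatorname{int}U)$. For $\operatorname{Re}z>0$ put
$$R(z)=\int_0^\infty e^{-zt}\int\psi\,F\circ\phi_t\,dt.$$

We use Theorem 1 of Dyatlov and Guillarmou (2016). It applies to a nonvanishing smooth field on a compact manifold $U$ with hyperbolic trapped set, whose boundary is empty or strictly convex at every tangency with the field. It states that the resolvent, as a map $C_c^\infty(\operatorname{int}U)\to\mathcal D'(\operatorname{int}U)$, continues meromorphically to $\mathbb C$. We apply it to $-V$, which has no tangencies. Thus $R$ is meromorphic, with poles in a discrete set independent of $F$ and $\psi$.

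Since $|R(z)|\le\|F\|_\infty/\operatorname{Re}z$, there are no poles in the right half-plane and the pole at zero is at most simple. By Bowen–Ruelle and dominated convergence, its residue is $\pi(F)$. The disc $|z-1|\le1$ meets the imaginary axis only at zero. Hence $R(z)-\pi(F)/z$ is holomorphic near a disc $|z-1|\le1/\theta$, for some fixed $\theta<1$.

On the boundary circle this function is $O(\|\psi\|_{C^K}\|F\|_{C^K})$ for some $K$, by the uniform boundedness principle. Its coefficient of $(1-z)^j$ is the difference in the statement. Cauchy's estimate finishes the proof. ∎

**Lemma B.3 (Spreading).** *If $\mathcal A$ is chaotic, there is $T>0$ such that the measures*
$$\omega_i=\int_{iT}^{(i+1)T}(\phi_t)_*(\psi_x\,dy)\,dt$$
*satisfy $\omega_i(B(y,h))\lesssim h(2^{-i}+h)$, uniformly in $x\in U_0$, $y\in\mathcal M$ and $i\ge0$.*

*Proof.* Let $d=\dim E^+\ge1$ and $\Phi=\phi_T$. For large $T$ and $t_0$ there is a narrow cone field on $U_1$ around a continuous extension of $E^+$. It makes a positive angle with $V$, and $D\Phi$ preserves it and expands its vectors by at least $2$.

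We use the standard distortion estimate for such cones (see, e.g., Alves et al., 2000, Section 2). Let $D'\subset U_1$ be a $d$-dimensional disc of bounded curvature tangent to the cones. Then the tangent spaces of $\Phi^iD'$ are Hölder continuous in the intrinsic metric, uniformly in $i$. Moreover, the push-forward of volume on $D'$ has a density that varies by a bounded factor on intrinsic balls of a fixed small radius $\delta_0$. The second assertion follows from the first by summing differences of logarithmic Jacobians along the geometrically converging preimages.

An orbit in $U$ spends time $O(h)$ in $B(y,h)$ during a period of length $T$. Hence
$$\omega_i(B(y,h))\lesssim h\,(\Phi^i)_*(\psi_x\,dy)(\mathcal T),$$
where $\mathcal T$ is the $Ch$-neighborhood of the arc $\phi_{[-T,0]}(y)$.

By Fubini's theorem in a chart, $\psi_x\,dy$ is at most a constant times an average of uniform probabilities on parallel $d$-discs $D$ of radius $Ch$, tangent to the cones. Fix one such $D$, and let $D'$ be the concentric disc of twice the radius. Give $\Phi^iD'$ the push-forward of the uniform probability on $D'$, and put $\delta=\min(2^ih,\delta_0)$. By expansion, intrinsic $\delta$-balls centered in $\Phi^iD$ do not reach the boundary of $\Phi^iD'$.

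Each such ball is nearly flat and makes a positive angle with $V$. It therefore meets $\mathcal T$ in a set covered by boundedly many balls of radius $O(h)$. By the distortion estimate, $\mathcal T$ carries a fraction $O((h/\delta)^d)$ of its mass.

Cover $\Phi^iD$ by these balls, with $\delta$-separated centers. The half-size balls are disjoint and have comparable masses. So $\mathcal T\cap\Phi^iD$ has mass $O(h/\delta)=O(2^{-i}+h)$. Average over $D$. ∎

*Proof of Theorem 3.4.* The lower bound follows from Proposition 2.1 and Lemma 2.2(a). For the upper bounds, Lemma 2.2(b) handles the eigenvalues above any fixed $c_0>0$. It remains to prove, for some $c_0$, that
$$\sum_{k\ge1,\ \mu_k\le c_0}\mu_k^{-1}\lesssim\begin{cases}h^{1-p}&\text{in case (a)},\\ h^{1-p}\log(1/h)&\text{in case (b)}.\end{cases}\tag{B.1}$$

*Step 1: reduction to a neighborhood of $\mathcal A$.* The identity $\int f^2\operatorname{div}(wV)=-2\int wf\,Vf$ and Definition 3.3 give $\|f\|^2\lesssim\|Vf\|^2+\|f\|_{L^2(U)}^2$. Integrating $Vf$ along orbits for time $t_0+1$ then gives
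$$\|f\|^2\lesssim\|Vf\|^2+\|f\|^2_{L^2(U_0)}.\tag{B.2}$$

Put $Pf(x)=\int\psi_xf$ and $\ell_x(f)=PSf(x)-\pi(Sf)$. The usual mollifier estimate and interpolation give
$$\|e_k-PSe_k\|\lesssim h\|e_k\|_1\le\mu_k^{1/(2s)}.$$
For $k\ge1$ the function $e_k-\pi(Se_k)$ has norm at least one, since $e_k$ is orthogonal to constants. Applying (B.2) to it yields
$$1\lesssim\mu_k+\mu_k^{1/s}+\int_{U_0}\ell_x(e_k)^2\,dx.$$
For small $c_0$, the integral is therefore bounded below whenever $\mu_k\le c_0$. By (A.1), the sum in (B.1) is $\lesssim\int_{U_0}N(\ell_x,\mathcal E_h)\,dx$.

It thus suffices to bound $\ell_x(f)^2$ by the right side of (B.1) when $x\in U_0$ and $\mathcal E_h(f)\le1$. Write $F=Sf$, and let $G$ be as in Lemma B.1.

*Step 2: chaotic attractors.* We have $\|F\|_{C^K}\lesssim h^{-K}\|f\|_s\le h^{-K-s}$. So we can choose $j=O(\log(1/h))$ for which the error in Lemma B.2, with $\psi=\psi_x$, is at most one. Integrating $VF$ along orbits up to time $\tau_j$ gives
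$$|\ell_x(f)|\le1+\sum_{i\ge0}\mathbb P(\tau_j>iT)\int G\,d\omega_i.$$
By Lemmas B.1(b) and B.3,
$$\int G\,d\omega_i\lesssim h^{(1-p)/2}\big(2^{-i/2}+h^{1/2}\big).$$
Since $\mathbb E\tau_j=j+1$, we conclude that
$$|\ell_x(f)|\lesssim h^{(1-p)/2}\big(1+jh^{1/2}\big)\lesssim h^{(1-p)/2}.$$

*Step 3: closed orbits.* By the stable manifold theorem, each $z\in U$ has an asymptotic phase $a\in\mathcal A$ with
$$d(\phi_tz,\phi_ta)\le Ce^{-ct}d(z,\mathcal A)\qquad(t\ge0).\tag{B.3}$$
Let $T_z=O(\log(1/h))$ be the first time at which $d(\phi_tz,\mathcal A)\le4h$. Put $z'=\phi_{T_z}z$ and $\omega=\int_0^{T_z}\delta_{\phi_tz}\,dt$.

If the orbit visits a ball $B(y,h)$ twice before $T_z$, its distances to $\mathcal A$ at the two visits differ by at most a factor $2$. By (B.3), all these visits lie in a time interval of bounded length. Hence $\omega(B(y,h))\lesssim h$, and Lemma B.1(b) gives
$$|F(z)-F(z')|^2\lesssim h^{1-p}\log(1/h).$$

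Let $a'$ be the asymptotic phase of $z'$, and take $L$ large in the definition of $G$. By (B.3),
$$|F(z')-F(a')|\le\int_0^\infty|VF(\phi_tz')-VF(\phi_ta')|\,dt\lesssim\int_0^\infty e^{-ct}G(\phi_ta')\,dt\lesssim\int G\,d\pi .$$
Integration around the closed orbit also gives $|F(a')-\pi(F)|\lesssim\int G\,d\pi$. Since $\pi(B(y,h))\lesssim h$, this integral is $O(h^{(1-p)/2})$. Averaging over $z$ against $\psi_x$ proves (B.1). ∎

*Proof of Proposition 3.5.* We first place an attractor in a coordinate ball. For $p=2$, take $\partial_\vartheta-y\partial_y$ on an embedded annulus $U=\mathbb S^1\times[-1,1]$.

For $p=3$, start from a smooth diffeomorphism of $\mathbb S^2$ with a periodic source and a basic hyperbolic attractor whose unstable bundle is one-dimensional (Plykin, 1974; Katok and Hasselblatt, 1995, Section 17.2). After passing to an iterate and a basic piece, we may assume that it preserves orientation and fixes the source. Deleting the source gives an orientation-preserving diffeomorphism of $\mathbb R^2$, which is isotopic to the identity. Its suspension flow therefore lives on $\mathbb R^2\times\mathbb S^1$, which embeds in $\mathbb R^3$. For $p>3$, take the product with $\dot y=-y$ on $\mathbb R^{p-3}$. A small sublevel set of a smooth Lyapunov function (Wilson, 1969) serves as $U$.

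It remains to extend the field. Since $V$ is transverse to $\partial U$, we can choose a smooth $w>0$ on $\mathcal M$ with $\operatorname{div}(wV)>0$ near $\partial U$. Extend $wV$ from a neighborhood of $U$ to a smooth field $W$ on $\mathcal M$. On each component of $\mathcal M\setminus U$, the integral of $\operatorname{div}W$ is the flux into $U$, which is positive.

Choose a smooth $b>0$ on $\overline{\mathcal M\setminus U}$ that equals $\operatorname{div}W$ near $\partial U$ and has the same integral on each component. Then $b-\operatorname{div}W$ has compact support and zero integral on each component. So it equals $\operatorname{div}W'$ for a smooth $W'$ compactly supported in $\mathcal M\setminus U$. Set $V=(W+W')/w$. A $C^1$-small perturbation away from $U$ makes its zeros nondegenerate and preserves the sign of the divergence.

Openness follows from structural stability of basic hyperbolic sets. The other conditions in Definition 3.3 are plainly open. ∎

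*Proof of Theorem 3.1.* The zero field has constant risk. For any other smooth field, Proposition 2.1 and Lemma 2.2(a) give $\mathcal R_n\gtrsim r_n$. For $p=2$, Proposition 3.2 gives
$$n\mathcal R_n\gtrsim\sum_{1\le k\le c/h}(hk)^{-1}\asymp h^{-1}\log(1/h).$$
Part (b) follows from Theorem 3.4 and Proposition 3.5. ∎

*Proof of Corollary 3.6.* The function $f=(n\mu_1)^{-1/2}e_1$ satisfies $n\|Vf\|^2+\|f\|_s^2=1$. It lies in the unit ball, and its data law has Kullback–Leibler divergence at most $1/2$ from that of the zero function. By Proposition 3.2, $\|f\|^2\gtrsim(nh)^{-1}$. Le Cam's two-point bound gives the first claim.

Given $X$, the posterior mean of $Z^\circ(x)$ has the form $\sum_iw_iY_i$. Its bias is a linear functional of $f$, whose squared $H^s$ dual norm equals its variance under the prior. The worst-case mean squared error on the unit ball is therefore at most the Bayes mean squared error. Integrate over $x$ and $X$. ∎

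## Appendix C. Proofs for Section 4

*Proof of Proposition 4.1.* Let $V=\nabla u$, and let $\gamma(y)$ be a short arc of a level set of $u$ crossing the given orbit. All orbits through it join $z_-$ to $z_+$, and $(t,y)\mapsto\phi_t\gamma(y)$ is injective.

Let $-a_1,-a_2$ be the Hessian eigenvalues at $z_+$, with $0<a_1\le a_2$. The Hessian converges exponentially along these orbits. So for $t\ge0$, at points of the arc,
$$|\det D\phi_t|\lesssim e^{-(a_1+a_2)t},\qquad\|(D\phi_t)^{-1}\|\lesssim e^{a_2t}.$$
Define $T_+$ by $e^{a_2T_+}=1/h$, and define $T_-$ in the same way at $z_-$.

Put $f(\phi_t\gamma(y))=\kappa(t)b(y)$, extended by zero. Here $b$ is a fixed bump function. The smooth cutoff $\kappa$ has bounded derivative, equals one on $[-T_-,T_+]$, and vanishes outside $[-T_--1,T_++1]$. The region $t\ge0$ contributes to $\|Vf\|^2+h^2\|f\|_1^2$ at most a constant times
$$e^{-(a_1+a_2)T_+}+h^2\int_0^{T_++1}e^{(a_2-a_1)t}\,dt\lesssim h^{1+\rho(z_+)}\log(1/h).$$
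The region $t\le0$ is treated likewise.

On $|t|\le1$ the function $f$ is nonconstant and independent of $h$, so $\|f^\circ\|\gtrsim1$. Lemma B.1(a) gives $\|(Sf)^\circ\|\gtrsim1$ and hence $\mu_1\lesssim h^{1+\rho}\log(1/h)$. Apply Proposition 2.1. ∎

*Proof of Theorem 4.2.* Put $\beta=1/(2s)$. First consider a flow box $Q$ with coordinates $(t,y)$ in which the field is $\partial_t$. Subtract from $f$ a smooth weighted average in $t$, and call the result $\tilde f$. Then
$$\|\tilde f\|_{L^2(Q)}\lesssim\|\partial_tf\|_{L^2(Q)},\qquad\|\tilde f\|_{H^s(Q)}\lesssim\|f\|_{H^s(Q)}.$$
On a smaller box, the flow-box bound from the proof of Lemma 2.2 gives, for $0<\varepsilon\le1$,
$$|\tilde f|^2\lesssim\varepsilon^{-1}\big(\|\partial_tf\|_{L^2(Q)}^2+\varepsilon^{2s}\|f\|_{H^s(Q)}^2\big).$$
The functions $f$ and $\tilde f$ have the same increments in $t$. Optimizing in $\varepsilon$ gives, on the smaller box,
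$$|f(t,y)-f(t',y)|\lesssim\|\partial_tf\|_{L^2(Q)}^{1-\beta}\|f\|_{H^s(Q)}^{\beta}.\tag{C.1}$$

Now center coordinates at a critical point, and put $f_r=f(r\,\cdot)-f(0)$ and $W_r=V_\perp(r\,\cdot)$. Since $u$ is Morse, the $W_r$ and their limit form a compact family of smooth nonvanishing fields on a fixed annulus. On that annulus,
$$\|W_rf_r\|_{L^2}\lesssim\|V_\perp f\|,\qquad\|f_r\|_{H^s}\lesssim r\|f\|_{C^1}+r^{s-1}\|f\|_s\lesssim r\|f\|_s,$$
because $p=2$ and $s>2$. Write $J=\|V_\perp f\|^{1-\beta}\|f\|_s^\beta$. By (C.1), $f$ oscillates by $O(r^\beta J)$ on any orbit segment of length $cr$ that meets the shell $r\le|x|\le2r$.

Along a unit-speed orbit, $u$ increases at rate $|\nabla u|$. On the larger shell $r/2\le|x|\le4r$ this rate is $\gtrsim r$, while $u$ has range $O(r^2)$. The orbit therefore spends total time $O(r)$ there. So its visits to the smaller shell are covered by boundedly many segments of length $cr$. In the same way, its part away from the critical points is covered by boundedly many flow-box segments.

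Summing over dyadic $r$ shows that $f$ oscillates by at most $CJ$ on each orbit. Every orbit tends to a critical point. Thus every value of $f$ is within $CJ$ of its value at one of finitely many critical points of $u$. The range of $f$ is an interval, so its length is $O(J)$. This proves the inequality.

Finally, $J^2\le h^{-1}\mathcal E_h(f)$. By (A.1) with $\ell(f)=f^\circ(x)$, we get $\sum_{k\ge1}\mu_k^{-1}\lesssim h^{-1}$. Lemma 2.2(a) gives the reverse bound, and Proposition 2.1 completes the proof. ∎
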